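\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\def\R{\mathbb{R}}
\def\B{{\mathcal B}}
\def\HH{{\mathcal H}}
\def\eps{\varepsilon}
\def\Id{\mathrm{Id}}
\DeclareMathOperator{\dive}{div}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diam}{diam}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title[The first-order approach to spatial pricing]{The exact range of the first-order approach to spatial pricing with homogeneous convex costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In the spatial pricing model of Buttazzo and Carlier an agent chooses prices below a regulatory cap, and customers pay a transportation cost to reach a shop. For strictly convex costs this leads to a variational problem with a $c$-concavity constraint. We determine when the constraint can be dropped in dimension $d\ge2$. Let the region be a convex body, let the customer density $f$ be positive and $C^1$, and let the cost be $h(x-y)$, where $h$ is homogeneous of degree greater than one and is $C^2$ with positive definite Hessian away from the origin. We prove that the constraint can be dropped for every cap if and only if $h$ is a quadratic form, $f$ is constant, and the region is a polytope with no obtuse dihedral angle for the scalar product defined by $h$. In that case the customers' expenditure solves a classical obstacle problem, is $C^{1,1}$ up to the boundary, and is nondecreasing in the cap. In every other case a cap on finitely many shops gives a counterexample. If $h$ is not quadratic, or $f^{-1/(d+1)}$ is not convex, we also show that tightening a cap can make some customers spend more.
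\end{abstract}

\maketitle

\section{Introduction}

An agent sells a product at every point $y$ of a region $Q\subset\R^d$, at a price $p(y)$ which may not exceed a cap $p_0(y)\in[0,+\infty]$ set by a regulator. Customers are distributed with density $f$ and buy one unit each. Going from $x$ to $y$ costs $c(x,y)$, so the customer who lives at $x$ spends
$$v(x)=\min_{y\in Q}\big\{c(x,y)+p(y)\big\}.$$
Functions of this form are called $c$-concave. The agent wants to maximize the total amount paid for the product.

This is the first of the two models of Buttazzo and Carlier \cite{BC}, who prove that an optimal strategy exists and compute it in two situations. When $c$ is a distance, the best price is the largest $1$-Lipschitz function below the cap. When $c(x,y)=h(x-y)$ with $h$ strictly convex, the profit is an integral functional of $v$ and $\nabla v$, to be maximized among $c$-concave functions; they find the maximizer for a quadratic cost, a uniform population on an interval and one particular cap. We ask how far the main features of these two solutions extend.

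Throughout, $d\ge2$, the region is a convex body, $f$ is positive and $C^1$, and $h$ is homogeneous of degree $\alpha>1$, of class $C^2$ with positive definite Hessian away from the origin. This covers all the costs $|x-y|^\alpha$ which are not distances, as well as anisotropic and nonsymmetric ones.

\subsection{Dropping the constraint}

The example on the interval can be solved because the maximizer found without the $c$-concavity constraint happens to satisfy it. Economists call this method the {\it first-order approach}. In one dimension it is justified by monotone hazard rate conditions, which leave much freedom to the data (see Jullien \cite{J} for general participation constraints). In higher dimension Rochet and Chon\'e \cite{RC} showed, for a closely related model of a monopolist, that the constraint typically binds and forces different customers to make the same choice, a phenomenon known as {\it bunching}.

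We prove that the first-order approach is valid for every cap exactly when three conditions hold together: the cost is a quadratic form, the density is constant, and $Q$ is a polytope with no obtuse dihedral angle in the geometry of the cost. For $c(x,y)=|x-y|^2/2$ in the plane, the admissible regions are thus the rectangles and the non-obtuse triangles. In the admissible cases the optimal $v$ solves a classical obstacle problem, and almost no bunching occurs where the cap is slack. Moreover, if finitely many shops are regulated, exactly a fraction $1/(d+1)$ of the population buys at the regulated prices, wherever the shops are and whatever these prices are.

The closest result that we know is due to McCann, Rankin and Zhang \cite[Corollary 1.6]{MRZ}. In the present language, it gives the convexity of the unconstrained solution for the quadratic cost, a uniform square and one regulated shop at its center. Our positive result covers every dimension, every cap and every non-obtuse polytope, and our examples show that no other data in the class above have the same property. The question differs from that of Figalli, Kim and McCann \cite{FKM}, who ask when the constraint defines a convex set: for a quadratic cost it does so for every $f$ and every convex $Q$.

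\subsection{Tightening the cap}

When $c$ is a distance, the formula of \cite{BC} shows that a lower cap never harms a customer. The same holds in the admissible cases just described. We show that it fails, on every convex body, as soon as $h$ is not a quadratic form or $f^{-1/(d+1)}$ is not convex. In particular, for a uniform population on a square and the cost $|x-y|^\alpha$, tighter regulation is always harmless to customers if and only if $\alpha\le1$ or $\alpha=2$. These are precisely the exponents singled out in \cite{BC}.

\bigskip

Two of our tools come from elsewhere. The positive result adapts the convex envelope method of Alvarez, Lasry and Lions \cite{ALL} to a Neumann condition and to restricted slopes. The interior examples take the maximum of two prices, in the spirit of Loeper's counterexample \cite{L}, and the inequality that they test contains the weak form of the condition of Ma, Trudinger and Wang \cite{MTW}. Special classes of polytopes also appear in other Neumann problems, see \cite{ACH} for concavity and \cite{EL} for $C^2$ regularity; we do not use these results.

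Section \ref{form} contains the precise statements. Section \ref{good} treats non-obtuse polytopes, Sections \ref{inter} and \ref{bdry} give the examples, and Section \ref{last} lists some open problems.

\section{Formulation of the problem}\label{form}

From now on $d\ge2$, $\Omega\subset\R^d$ is a nonempty bounded open convex set, $Q=\overline\Omega$, and $f\in C^1(Q)$ is positive on $Q$. The function $h:\R^d\to\R$ is positively homogeneous of degree $\alpha>1$, and is $C^2$ with positive definite Hessian on $\R^d\setminus\{0\}$. It is therefore nonnegative, strictly convex and $C^1$. Its Legendre transform $h^*$ has the same properties with exponent $\alpha'=\alpha/(\alpha-1)$, and $\nabla h^*=(\nabla h)^{-1}$.

A {\it cap} is a l.s.c. function $p_0:Q\to[0,+\infty]$, not identically $+\infty$. It is {\it discrete} if it is finite at only finitely many points. We set
$$v_0(x)=\min_{y\in Q}\{h(x-y)+p_0(y)\}.$$

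\subsection{The constrained and the relaxed problem}

For $u\in C(Q)$ let
$$p_u(y)=\max_{x\in Q}\{u(x)-h(x-y)\},\qquad \widehat u(x)=\min_{y\in Q}\{h(x-y)+p_u(y)\}.$$
The {\it envelope} $\widehat u$ is the smallest $c$-concave function above $u$. We also write
$$T_u(x)=x-\nabla h^*(\nabla u(x)).$$

We recall some facts from \cite[Sections 2 and 3.2]{BC}, whose proofs need $h$ to be only $C^1$ and strictly convex. The $c$-concave functions are equi-Lipschitz and form a closed subset of $C(Q)$. If $v$ is $c$-concave and differentiable at $x\in\Omega$, then $T_v(x)$ is the only optimal shop for $x$ under the price $p_v$. Limits of optimal shops are optimal, so uniform convergence of $c$-concave functions implies bounded a.e. convergence of their gradients. Finally, the agent's problem is
\begin{equation}\label{P}
\max\{I(v)\ :\ v\in\B\},\qquad \B=\{v\ c\mbox{-concave},\ 0\le v\le v_0\},
\end{equation}
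where
$$I(v)=\int_\Omega\big[v-h(\nabla h^*(\nabla v))\big]f\,dx=\int_\Omega\Big[v-\frac{h^*(\nabla v)}{\alpha-1}\Big]f\,dx.$$
It has a solution $v$, and $p_v$ is then an optimal price. The {\it relaxed problem} is
\begin{equation}\label{RP}
\max\{I(v)\ :\ v\in W^{1,\alpha'}(\Omega),\ v\le v_0\}.
\end{equation}
We shall see that it has a unique solution $\bar v$, and that $\bar v\ge0$. We say that the relaxation is {\it exact} if $\bar v$ is $c$-concave or, equivalently, if \eqref{P} and \eqref{RP} have the same value.

\begin{definition}
A convex polytope is non-obtuse if the outer unit normals to its facets satisfy $n_i\cdot n_j\le0$ for $i\ne j$.
\end{definition}

By a theorem of Coxeter \cite{C}, these are the orthogonal products of simplices with dihedral angles at most $\pi/2$. If $h$ is a quadratic form, angles are measured in linear coordinates in which $h(z)=|z|^2/2$. Both problems are invariant under linear changes of coordinates.

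\begin{theorem}\label{main}
Under the assumptions above, the following are equivalent.
\begin{itemize}
\item[(i)] The relaxation is exact for every cap.
\item[(ii)] The relaxation is exact for every discrete cap.
\item[(iii)] $h$ is a quadratic form, $f$ is constant and $Q$ is a non-obtuse polytope.
\end{itemize}
\end{theorem}

\begin{theorem}\label{back}
Under the same assumptions, suppose that $h$ is not a quadratic form, or that $f^{-1/(d+1)}$ is not convex. Then there are continuous caps $p_a,p_b$, for which \eqref{P} has unique solutions $v_a,v_b$, such that every solution of \eqref{P} for the looser cap $\max(p_a,p_b)$ is strictly smaller than one of $v_a,v_b$ on a nonempty open set.
\end{theorem}

\subsection{Subsolutions}

The first variation of $(\alpha-1)I$ at $u$ is
$$\sigma_u(\phi)=\int_\Omega\big[(\alpha-1)\phi-\nabla h^*(\nabla u)\cdot\nabla\phi\big]f\,dx.$$
We call $u\in C(Q)\cap W^{1,\alpha'}(\Omega)$ a {\it subsolution} if $\sigma_u(\phi)\ge0$ for every nonnegative $\phi\in W^{1,\alpha'}(\Omega)$. Test functions need not vanish on $\partial Q$, and Lipschitz ones suffice. Constants are subsolutions. Set
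$$R(x,y)=d+\alpha-1+\nabla\log f(x)\cdot(x-y).$$
If $T_u$ is Lipschitz near the support of $\phi$, an integration by parts gives
\begin{equation}\label{parts}
\sigma_u(\phi)=\int_\Omega\phi\,\big[R(x,T_u)-\dive T_u\big]f\,dx-\int_{\partial Q}\phi\,(x-T_u)\cdot n\,f\,d\HH^{d-1},
\end{equation}
where $n$ is the outer normal.

\begin{lemma}\label{basic}
{\rm(a)} The maximum of two subsolutions is a subsolution. The same holds if test functions are required to be supported in a given open set.

{\rm(b)} Problem \eqref{RP} has a unique solution $\bar v$. It satisfies $\sigma_{\bar v}\ge0$ and lies above every subsolution $u\le v_0$. If $\bar v$ is continuous, $\sigma_{\bar v}$ vanishes on $\{\bar v<v_0\}$.

{\rm(c)} If $v_0$ is a subsolution, it is the unique solution of \eqref{P}.
\end{lemma}

\begin{proof}
(a) Let $\phi\ge0$ be Lipschitz and $\vartheta=\min(1,(u_1-u_2)_+/\eps)$. In the sum $\sigma_{u_1}(\phi\vartheta)+\sigma_{u_2}(\phi(1-\vartheta))\ge0$, the term containing $\nabla\vartheta$ is nonpositive because $\nabla h^*$ is monotone. Discard it and let $\eps\to0$.

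(b) Since $I(v)\le\int vf\le\int v_0f$, the gradients and the means are bounded along a maximizing sequence, and the direct method applies. By strict convexity of $h^*$, two solutions differ by a constant, which must be zero. The assertions on $\sigma_{\bar v}$ are the first-order conditions. Let $u\le v_0$ be a subsolution and $\phi=(u-\bar v)_+$. As $\bar v+t\phi$ is admissible for $t\in[0,1]$, we have $\sigma_{\bar v}(\phi)\le0\le\sigma_u(\phi)$. Strict monotonicity of $\nabla h^*$ gives $\nabla\phi=0$, and then $\sigma_{\bar v}(\phi)\le0$ gives $\phi=0$.

(c) By (b), $\bar v=v_0\in\B$.
\end{proof}

\begin{lemma}\label{hull}
If the relaxation is exact for every discrete cap, then the envelope of every subsolution is a subsolution.
\end{lemma}

\begin{proof}
Let $u$ be a subsolution. Adding a constant, we may assume $u\ge0$, so that $p_u\ge0$. Take a dense sequence $(y_j)$ in $Q$, and the cap equal to $p_u$ at $y_1,\dots,y_k$ and to $+\infty$ elsewhere. The corresponding obstacles $v_0^k$ converge uniformly to $\widehat u$. The relaxed solutions $\bar v_k$ are $c$-concave and lie above $u$, so $\widehat u\le\bar v_k\le v_0^k$. Hence $\nabla\bar v_k\to\nabla\widehat u$ boundedly a.e., and the inequality $\sigma_{\bar v_k}\ge0$ passes to the limit.
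\end{proof}

Our local examples start from the following functions. Given $s_0>0$, let $\chi(s)=1$ for $s\le s_0$ and $\chi(s)=\big(1-\frac{\alpha-1}{\alpha}\log\frac s{s_0}\big)_+$ for $s\ge s_0$. For $0<\lambda\le1$ set
$$U_{y,\lambda}(x)=\int_0^{h(x-y)}(\lambda\chi(s))^{\alpha-1}\,ds.$$
By homogeneity,
\begin{equation}\label{TU}
T_{U_{y,\lambda}}(x)=x-\lambda\chi(h(x-y))(x-y).
\end{equation}

\begin{lemma}\label{radial}
If $y\in\Omega$, then $U_{y,\lambda}$ is a subsolution for $s_0$ small enough, locally uniformly in $y$. If $Q$ is a polytope and $y\in\partial Q$, it is also a subsolution for $s_0$ small enough.
\end{lemma}

\begin{proof}
With $s=h(x-y)$, the bracket in \eqref{parts} equals
$$\alpha-1+\lambda\alpha s\chi'(s)+\lambda\chi(s)\big[d+\nabla\log f\cdot(x-y)\big].$$
We have $\alpha s\chi'\ge1-\alpha$, and the last term is nonnegative when $s_0$ is small. The boundary term vanishes, because the support of $\chi(h(\cdot-y))$ either misses $\partial Q$ or meets only facets containing $y$.
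\end{proof}

\section{The case of a non-obtuse polytope}\label{good}

In this section $h(z)=|z|^2/2$, $f=1$, and $Q$ is a polytope with facets $F_i$ and outer unit normals $n_i$. Subsolutions satisfy $\Delta u\ge-1$ and $\partial_nu\le0$ in the weak sense. The first lemma needs no assumption on the angles.

\begin{lemma}\label{hopf}
Let $u$ be a subsolution and $y\in Q$. If $u-h(\cdot-y)$ attains its maximum over $Q$ at $x_0$, then $y$ belongs to every facet containing $x_0$.
\end{lemma}

\begin{proof}
Let $\Gamma$ be the set of unit vectors in the tangent cone to $Q$ at $x_0$, and let $M(\rho)$ be the mean of $u(x_0+\rho\omega)$ over $\omega\in\Gamma$. Testing with radial approximations of the indicator of $B_\rho(x_0)$ gives $M'(\rho)\ge-\rho/d$ for a.e. small $\rho$. Thus $M(\rho)\ge u(x_0)-\rho^2/(2d)$. On the other hand
$$u(x_0+\rho\omega)\le u(x_0)+\rho\,(x_0-y)\cdot\omega+\rho^2/2,$$
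and therefore $(x_0-y)\cdot\int_\Gamma\omega\,d\omega\ge0$. The divergence theorem, on the intersection of the cone with the unit ball, shows that $\int_\Gamma\omega\,d\omega=-\sum a_in_i$, where the sum runs over the facets containing $x_0$ and every $a_i$ is positive. Since $(x_0-y)\cdot n_i\ge0$ for these facets, all these numbers vanish.
\end{proof}

\begin{proposition}\label{env}
Let $Q$ be non-obtuse and let $u$ be a subsolution. Then $\widehat u\in C^{1,1}(Q)$ and
$$-d\,\Id\le D^2\widehat u\le\Id,\qquad\Delta\widehat u\ge-1,\qquad\partial_{n_i}\widehat u=0\mbox{ on }F_i.$$
In particular $\widehat u$ is a subsolution and $\sigma_{\widehat u}=(1+\Delta\widehat u)\,dx$. Every $x\in Q$ has a unique optimal shop under the price $p_u$.
\end{proposition}

\begin{proof}
Put $w=|x|^2/2-u$ and $w^*(y)=\max_{x\in Q}\{x\cdot y-w(x)\}$. For a compact convex set $Y\subset Q$ define
$$w_Y(x)=\max_{y\in Y}\{x\cdot y-w^*(y)\},\qquad x\in\R^d.$$
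Then $\widehat u=|x|^2/2-w_Q$ on $Q$. If $y$ realizes the maximum defining $w_Y(x)$, then $x\in\partial w^*(y)+N_Y(y)$, where $N_Y$ is the normal cone. In other words
\begin{equation}\label{dec}
x=\sum_k\lambda_kx_k+\nu,\qquad\lambda_k>0,\quad\sum_k\lambda_k=1,\quad\nu\in N_Y(y),
\end{equation}
where the finitely many points $x_k$ maximize $u-h(\cdot-y)$ over $Q$.

Suppose first that $Y\subset\Omega$. By Lemma \ref{hopf} the $x_k$ lie in $\Omega$. For small $z$ and every $y'\in Y$,
$$(x+z)\cdot y'-w^*(y')\le\sum_k\lambda_kw(x_k+z)+\nu\cdot y,$$
with equality for $z=0$ and $y'=y$. Hence
$$w_Y(x+z)-w_Y(x)\le\sum_k\lambda_k\big[w(x_k+z)-w(x_k)\big].$$
Since $\Delta w\le d+1$ in $\Omega$, the mean of the right-hand side over a small sphere $|z|=\rho$ is at most $(d+1)\rho^2/(2d)$. As $x$ is arbitrary, $\Delta w_Y\le d+1$ in $\R^d$. Letting $Y$ exhaust $\Omega$ we obtain $\Delta w_Q\le d+1$. Since $w_Q$ is convex, it is $C^{1,1}$ on $\R^d$ with $0\le D^2w_Q\le(d+1)\Id$, and the maximum defining $w_Q(x)$ is attained only at $\nabla w_Q(x)$.

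Now let $x\in F_i$ and $y=\nabla w_Q(x)$, and suppose that $y\notin F_i$. In \eqref{dec} with $Y=Q$, the vector $\nu$ is a nonnegative combination of normals $n_j$ with $j\ne i$, so $\nu\cdot n_i\le0$. This forces all the $x_k$ to lie in $F_i$, which contradicts Lemma \ref{hopf}. Thus $y\in F_i$ and $\partial_{n_i}\widehat u(x)=(x-y)\cdot n_i=0$.
\end{proof}

\begin{proof}[Proof of {\rm(iii)}$\Rightarrow${\rm(i)} in Theorem \ref{main}]
The subsolutions belonging to $\B$ form a compact subset of $C(Q)$, which contains $0$. Let $v$ maximize $\int v\,dx$ over this set. Take $x\in\Omega$ with $v(x)<v_0(x)$. In a small ball around $x$, replace $v$ by the solution of $\Delta u=-1$ with the same boundary values. This is the usual harmonic lifting of the subharmonic function $v+|x|^2/(2d)$, and it changes nothing near $\partial Q$. It therefore gives a subsolution $u\ge v$, and $u\le v_0$ if the ball is small. By Proposition \ref{env}, $\widehat u$ is a subsolution in $\B$. Since $v\le u\le\widehat u$, the three functions coincide.

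Hence $\sigma_v=(1+\Delta v)\,dx$ is nonnegative and concentrated on $\{v=v_0\}$. For every $v'\le v_0$ in $H^1(\Omega)$, concavity of $I$ gives
$$I(v')\le I(v)+\sigma_v(v'-v)\le I(v).$$
So $\bar v=v$, which is $c$-concave.
\end{proof}

\begin{proposition}\label{prop}
Let $Q$ be non-obtuse. For every cap, problem \eqref{P} has a unique solution $v$, and the following hold.
\begin{itemize}
\item[(a)] $v\in C^{1,1}(Q)$, $-d\,\Id\le D^2v\le\Id$, and
$$\min\{1+\Delta v,\ v_0-v\}=0\mbox{ a.e. in }\Omega,\qquad\partial_{n_i}v=0\mbox{ on }F_i.$$
\item[(b)] Both $v$ and the price $p_v$ are nondecreasing functions of the cap.
\item[(c)] Almost every customer in $\{v<v_0\}$ is the only client of his shop.
\item[(d)] If the cap is discrete, then $|\{v=v_0\}|=|Q|/(d+1)$.
\end{itemize}
\end{proposition}

\begin{proof}
Uniqueness and (a) have been proved, and (b) holds because $v$ is the largest subsolution below $v_0$. Write $T=T_v$.

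(c) The map $T$ is the gradient of a convex function, so its fibers are convex, and a fiber is a single point if it contains an interior point where $\det DT\ne0$. Moreover $T$ is analytic on each component $G$ of $\Omega\cap\{v<v_0\}$. It is thus enough to prove that $|T(G)|>0$.

Take $x\in G$, $y=T(x)$ and $L=T^{-1}(y)$. Suppose that some $x'\in L$ satisfies $v(x')=v_0(x')=h(x'-y')+p_0(y')$. Since $p_v\le p_0$, the shop $y'$ is optimal for $x'$. So $y'=y$ and $p_v(y)=p_0(y)$, which gives $v(x)\ge v_0(x)$, a contradiction. Therefore $L$ has a convex neighbourhood $N$ in $Q$ on which $v<v_0$, and $N\cap\Omega\subset G$. By Lemma \ref{hopf}, every $y'\in\Omega$ is the image of a point of $\Omega$, namely a maximizer of $v-h(\cdot-y')$. By compactness this point lies in $N$ when $y'$ is close to $y$. Hence $T(G)$ has nonempty interior.

(d) The set $\{v=v_0\}$ is a finite union of sets on which $T$ is constant. So $1+\Delta v=d+1$ a.e. on it, while $\int(1+\Delta v)\,dx=\sigma_v(1)=|Q|$.
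\end{proof}

\begin{remark}
Suppose that $0\in Q$ and that the cap is $0$ at the origin and $+\infty$ elsewhere. Then $w=|x|^2/2-v$ minimizes $\int(\frac12|\nabla w-x|^2+w)\,dx$ among all nonnegative $H^1$ functions, and it is convex. Hence it solves the Rochet--Chon\'e problem in the form studied in \cite{MRZ}. This gives $C^{1,1}$ regularity up to the boundary for that problem on every non-obtuse polytope containing the origin, for instance on $[0,1]^d$. Interior $C^{1,1}$ regularity on general convex domains is due to Caffarelli and Lions, see \cite{MRZ2}.
\end{remark}

\section{Examples in the interior of the region}\label{inter}

We return to general $h$, $f$ and $Q$. We shall build two prices, each optimal when it is itself the cap, which agree at one shop but attract different customers to it. Under their maximum a whole arc of customers uses that shop, and we test whether a discount near it is profitable.

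\subsection{Prices with a prescribed Hessian}

Fix a point of $\Omega$ and take it as the origin. Choose $s_0$, and then $r>0$, so small that $B_r\subset\Omega$, that $d<R<d+\alpha$ on $B_r\times B_r$, and that for $|z|<r$ we have $h(2z)<s_0$ and $U_{-z,1/2}$ is a subsolution which is constant outside a compact subset of $\Omega$. Let $V_z$ be $U_{-z,1/2}$ plus the constant for which $V_z(z)=h(z)$. By \eqref{TU}, $T_{V_z}$ is a homeomorphism of $\R^d$, since it acts increasingly on each ray from $-z$. On the neighbourhood $G_z=\{x:h(x+z)<s_0\}$ of $z$ it equals $(x-z)/2$.

\begin{lemma}\label{jet}
Let $0<|z|<r$ and $H=D^2h(z)$. Let $S$ be a symmetric positive definite matrix with $\tr(H^{-1}S)<R(z,0)$, and let $\eps>0$. There is a $c$-concave subsolution $v$ such that
\begin{itemize}
\item[(a)] $|v-V_z|\le\eps$, and $v=V_z$ outside $B_\eps(z)$;
\item[(b)] $T_v$ is a homeomorphism of $Q$, of class $C^1$ on $G_z$, where the eigenvalues of $DT_v$ lie in $(0,d+\alpha)$;
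\item[(c)] $p_v$ is $C^1$, with $\nabla p_v(y)=\nabla h(T_v^{-1}(y)-y)$, and
$$p_v(0)=0,\qquad\nabla p_v(0)=\nabla h(z),\qquad D^2p_v(0)=HS^{-1}H-H.$$
\end{itemize}
If $S=H/2$ one can take $v=V_z$.
\end{lemma}

\begin{proof}
We have $\nabla V_z(z)=\nabla h(z)$ and $D^2V_z(z)=H/2$. Let $\zeta:\R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,-2]$ and to $0$ on $[-1,\infty)$. For large $k$ set
$$v(x)=V_z(x)+\frac12\,\zeta\Big(\frac{\log|x-z|}{k}\Big)\Big(\frac H2-S\Big)(x-z)\cdot(x-z).$$
The perturbation is supported in the ball $|x-z|\le e^{-k}$. It tends to $0$ in $C^1$, and its Hessian is $\zeta\,(H/2-S)+O(1/k)$. In that ball, therefore,
$$D^2h(x-T_v)\,DT_v=D^2h(x-T_v)-D^2v=(1-\zeta)H/2+\zeta S+o(1).$$
For large $k$ this symmetric matrix is positive definite, so $DT_v$ has positive eigenvalues. Their sum is $(1-\zeta)d/2+\zeta\tr(H^{-1}S)+o(1)$, which is less than $R(x,T_v)$. By \eqref{parts}, $v$ is a subsolution.

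On $\R^d$ the map $T_v$ is a local homeomorphism which equals the identity outside a compact subset of $\Omega$. It is thus a covering, hence a homeomorphism, and it maps $Q$ onto $Q$. For each $y$, the function $v-h(\cdot-y)$ attains its maximum over $\R^d$ at a critical point, which can only be $T_v^{-1}(y)$. This shows that $v$ is $c$-concave and gives the formula for $\nabla p_v$. The rest of (c) follows from $v(z)=h(z)$, $T_v(z)=0$ and $DT_v(z)=H^{-1}S$.
\end{proof}

\subsection{The maximum of two prices}

For a unit vector $\eta$ and $\xi\ne0$, set $A(\xi)=D^2h(\nabla h^*(\xi))\,\eta\cdot\eta$. On $\nabla h(B_r\setminus\{0\})$ define
$$\Phi(\xi)=A(\xi)\Big(\frac1{R(\nabla h^*(\xi),0)}-1\Big).$$

\begin{proposition}\label{two}
Suppose that $\Phi$ fails to be convex on some segment orthogonal to $\eta$ and contained in its domain. Then there are positive $c$-concave subsolutions $v_a,v_b$ such that the envelope $v$ of $\max(v_a,v_b)$ does not solve \eqref{P} with $v_0=v$.
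\end{proposition}

\begin{proof}
Convexity on a segment is a local property, so the segment contains a point $\xi_*=\nabla h(z_*)$ in no neighbourhood of which $\Phi$ is convex. Taking a component of the set where $\Phi$ exceeds a chord, we find points $\xi_0=\nabla h(a)$ and $\xi_1=\nabla h(b)$ of the segment, as close to $\xi_*$ as we wish, such that
\begin{equation}\label{chord}
\Phi(\xi_\theta)>(1-\theta)\Phi(\xi_0)+\theta\Phi(\xi_1)\quad\mbox{for }0<\theta<1,
\end{equation}
where $\xi_\theta=(1-\theta)\xi_0+\theta\xi_1$. Put $m_\theta=\nabla h^*(\xi_\theta)$.

\smallskip
{\it Step 1: estimates independent of $S$.} Let $u$ be a function given by Lemma \ref{jet}, and let $y$ be near $0$. The point $x'=T_u^{-1}(y)$ either equals $z+2y$ or lies within $\eps$ of $z$. By (b) and (c),
$$D^2p_u(y)+D^2h(x'-y)=D^2h(x'-y)\,DT_u(x')^{-1}\ge\frac{D^2h(x'-y)}{d+\alpha}.$$
By continuity of $D^2h$ at $z_*$ there are $\rho,\kappa>0$, independent of $S$, such that
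\begin{equation}\label{unif}
D^2p_u(y)+D^2h(x-y)\ge\kappa\,\Id\quad\mbox{if }|y|,\ |x-z_*|,\ |z-z_*|,\ \eps\le\rho.
\end{equation}

Let $p_*=p_{V_{z_*}}$. Under this price the only optimal shop for $z_*$ is $0$. By compactness there are $\eps_0>0$ and an open ball $W\subset B_\rho(z_*)\cap\Omega$ centered at $z_*$ such that, under every continuous price within $2\eps_0$ of $p_*$, all optimal shops of customers in $W$ lie in $B_\rho$. Since $\|p_u-p_*\|_\infty\le\eps+\|V_z-V_{z_*}\|_\infty$, we can fix $a,b$ and $\eps\le\rho$ so that all the $m_\theta$ lie in $W$ and $\|p_u-p_*\|_\infty\le\eps_0$ for $z\in\{a,b\}$, whatever $S$ is.

\smallskip
{\it Step 2: the two prices.} For $z\in\{a,b\}$ and small $\delta>0$ set
$$H_z=D^2h(z),\quad P_z=\frac{H_z\eta\otimes H_z\eta}{H_z\eta\cdot\eta},\quad S_z=\big(R(z,0)-(d+1)\delta\big)P_z+\delta H_z.$$
Then $\tr(H_z^{-1}S_z)=R(z,0)-\delta$. Let $v_z$ be given by Lemma \ref{jet}, and write $p_z=p_{v_z}$. Computing in coordinates where $H_z=\Id$, we find
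\begin{equation}\label{hess}
D^2p_z(0)=\frac{H_z-P_z}{\delta}+\frac{P_z}{R(z,0)-d\delta}-H_z.
\end{equation}
The matrix $H_z-P_z$ is positive semidefinite with kernel $\R\eta$.

The envelope $v$ of $\max(v_a,v_b)$ is the expenditure under the price $p=\max(p_a,p_b)$. For $x\in W$ the function $h(x-\cdot)+p$ is uniformly convex on $B_\rho$, by \eqref{unif}, and its minimizers over $Q$ lie there. So the optimal shop $T(x)$ is unique and is a Lipschitz function of $x\in W$. By \eqref{parts}, $\sigma_v$ has the bounded density $[R(x,T)-\dive T]f$ in $W$.

\smallskip
{\it Step 3: a set of negative mass.} Let $e=\xi_1-\xi_0$. Near $0$ the set $\Sigma=\{p_a=p_b\}$ is a $C^2$ hypersurface. Its tangent space at $0$ is $E=e^\perp$, which contains $\eta$. Put $\pi_\theta=(1-\theta)p_a+\theta p_b$ and
$$X(y,\theta)=y+\nabla h^*(\nabla\pi_\theta(y)).$$
If a shop $y$ near $0$ is optimal for $x\in Q$, the first-order condition gives $x=X(y,\theta)$ for some $\theta\in[0,1]$; in particular $x\in W$. Conversely, if $y\in\Sigma$ is near $0$, then $T(X(y,\theta))=y$ for every $\theta$, by convexity. Thus $X$ is a one-to-one $C^1$ parametrization of the clients of such shops.

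Write $H_\theta=D^2h(m_\theta)$ and $M_\theta=H_\theta+D^2\pi_\theta(0)$, so that $M_\theta\ge\kappa\,\Id$ by \eqref{unif}. Differentiating $\nabla h(X-y)=\nabla\pi_\theta(y)$ at $y=0$ gives
$$H_\theta\,dX=M_\theta\,dy+e\,d\theta,\qquad dy\in E.$$
Let the superscript $E$ denote the restriction of a quadratic form to $E$. Projecting the last identity on $E$, we see that the Jacobian $J$ of $X$ on $\Sigma\times(0,1)$ and the divergence of $T$ satisfy
$$J(0,\theta)=\frac{|e|\det M_\theta^E}{\det H_\theta}>0,\qquad\dive T(m_\theta)=\tr\big((M_\theta^E)^{-1}H_\theta^E\big).$$
By \eqref{hess}, in the orthogonal splitting $E=\R\eta\oplus E'$ we have, as $\delta\to0$,
$$M_\theta^E=\begin{pmatrix}\mu_\theta+o(1)&O(1)\\O(1)&\delta^{-1}N_\theta+O(1)\end{pmatrix},$$
where $N_\theta$ is positive definite and independent of $\delta$, and
$$\mu_\theta=A(\xi_\theta)+(1-\theta)\Phi(\xi_0)+\theta\Phi(\xi_1)\ge\kappa.$$
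If $d=2$, only the first entry is present. Consequently, uniformly in $\theta$, the quantity $\delta^{d-2}J(0,\theta)$ has a positive limit and $\dive T(m_\theta)\to A(\xi_\theta)/\mu_\theta$. Now \eqref{chord} says exactly that $\mu_\theta<A(\xi_\theta)/R(m_\theta,0)$ for $0<\theta<1$. We can therefore fix $\delta$ so small that the continuous function
$$y\longmapsto\int_0^1\big[R(X,y)-\dive T(X)\big]f(X)\,J(y,\theta)\,d\theta$$
is negative at $y=0$. By the area formula, $\sigma_v(T^{-1}(\Sigma'))<0$ for every small compact neighbourhood $\Sigma'$ of $0$ in $\Sigma$. Approximating the indicator of $\Sigma'$ boundedly and pointwise, we obtain a smooth function $\phi\ge0$, supported as near $0$ as we wish, with $\sigma_v(\phi\circ T)<0$.

\smallskip
{\it Step 4: a profitable discount.} For small $t>0$, let $v^t\le v$ be the expenditure under the price $p-t\phi$. If $v^t(x)<v(x)$, then $x$ has an optimal shop in the support of $\phi$, and the first-order condition places $x$ in a fixed compact subset of $W$. On $W$, Step 1 shows that the new optimal shop $T^t$ is unique, and uniform convexity gives $|T^t-T|\le Ct$. Hence
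$$|\nabla v^t-\nabla v|\le C't,\qquad\phi\circ T\le\frac{v-v^t}{t}\le\phi\circ T^t.$$
So $(v-v^t)/t\to\phi\circ T$ weakly$^*$ in $W^{1,\infty}$. Since $h^*$ is $C^1$,
$$(\alpha-1)\big(I(v^t)-I(v)\big)=-t\,\sigma_v(\phi\circ T)+o(t)>0$$
for small $t$. Adding one large constant to $v_a$ and $v_b$ makes all the functions positive, and then $v^t$ is admissible.
\end{proof}

\subsection{The resulting conditions on the cost and the density}

\begin{lemma}\label{rigid}
Suppose that, for every choice of the origin in $\Omega$ and of $\eta$, the function $\Phi$ is convex on all segments of its domain orthogonal to $\eta$. Then $h$ is a quadratic form and $f^{-1/(d+1)}$ is convex.
\end{lemma}

\begin{proof}
The function $A$ is homogeneous of degree $\gamma=(\alpha-2)/(\alpha-1)$, and
$$\lim_{t\downarrow0}t^{-\gamma}\Phi(t\xi)=-\Big(1-\frac1{d+\alpha-1}\Big)A(\xi).$$
So $A$ is concave on every line which is orthogonal to $\eta$ and misses the origin. Being positive, it is constant on each of them. Hence $A(\xi)=|\xi\cdot\eta|^\gamma A(\pm\eta)$ when $\pm\xi\cdot\eta>0$. Since $d\ge2$, there is a nonzero $\xi\perp\eta$, and $A$ is continuous and positive at this point. This forces $\gamma=0$ and $A(\eta)=A(-\eta)$. Thus $A$ is constant for every $\eta$, and $h$ is a quadratic form.

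Now $\nabla h$ is linear and every direction is orthogonal to some $\eta$. So, for each $y\in\Omega$, the function $1/R(\cdot,y)$ is convex on all segments near $y$ which avoid $y$, and by continuity it is convex in a ball around $y$. Restrict $g=f^{-1/(d+1)}$ to a line, and let $t$ and $s$ be the coordinates of $x$ and $y$ on it. Then
$$\frac{d+1}{R(x,y)}=\frac{g(t)}{\ell(t)},\qquad\ell(t)=g(t)-g'(t)(t-s)=g(s)+o(t-s).$$
The difference quotient of this convex function between $s$ and $t$ is $g'(t)/\ell(t)$. It is nondecreasing in $t$ and tends to $g'(s)/g(s)$ as $t\to s$. Therefore $g'(t)\ge g'(s)+o(t-s)$ as $t\downarrow s$. The continuous function $g'$ has a nonnegative lower right derivative at every point, so it is nondecreasing.
\end{proof}

\begin{proof}[Proof of Theorem \ref{back}]
By Lemma \ref{rigid}, Proposition \ref{two} applies. Take as caps the positive continuous prices $p_a=p_{v_a}$ and $p_b=p_{v_b}$. By Lemma \ref{basic}(c), the unique solutions of \eqref{P} are $v_a$ and $v_b$. For the cap $\max(p_a,p_b)$ the obstacle is the envelope $v$ of $\max(v_a,v_b)$, and every solution $v'$ satisfies $v'\le v$ and $v'\ne v$. Since $v'$ is $c$-concave, it cannot lie above both $v_a$ and $v_b$. The conclusion follows by continuity.
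\end{proof}

\section{Examples at the boundary of the region}\label{bdry}

Since (i)$\Rightarrow$(ii) is trivial, it remains to prove (ii)$\Rightarrow$(iii) in Theorem \ref{main}. We assume (ii) throughout this section.

By Lemmas \ref{basic} and \ref{hull}, the envelope of the maximum of two positive subsolutions is a subsolution, and so it is optimal when it is itself the obstacle. Proposition \ref{two} and Lemma \ref{rigid} then show that $h$ is a quadratic form and that $f^{-1/(d+1)}$ is convex. We choose coordinates in which $h(z)=|z|^2/2$.

If $v$ is $c$-concave and $y\in Q$, then $h(\cdot-y)-v$ is a supremum of affine functions with slopes in $Q-y$. It is therefore convex, and
\begin{equation}\label{mono}
h(\cdot-y)-v\mbox{ is nonincreasing in each direction }\nu\in N_Q(y).
\end{equation}

\subsection{The case of a curved boundary}

\begin{lemma}\label{poly}
The region $Q$ is a polytope.
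\end{lemma}

\begin{proof}
We first note that, for every $c$-concave $v$ and every Lipschitz $\phi\ge0$,
\begin{equation}\label{upper}
\sigma_v(\phi)\le C\int_\Omega\phi\,dx,\qquad C=\max_{x,y\in Q}f(x)R(x,y).
\end{equation}
Indeed $T_v$ is the gradient of a convex function on $\R^d$ with slopes in $Q$. Its mollifications $T$ satisfy $T\in Q$, $\dive T\ge0$ and $(x-T)\cdot n\ge0$ on $\partial Q$. It suffices to apply \eqref{parts} to them and pass to the limit.

Let $y\in\partial Q$ be a point with a unique outer unit normal $\nu$. Take the cap equal to $0$ at $y$ and to $+\infty$ elsewhere. Its relaxed solution $\bar v$ is $c$-concave. By Lemma \ref{basic} and \eqref{upper}, $\sigma_{\bar v}$ has a density between $0$ and $C$, which vanishes outside the convex set $K=\{\bar v=h(\cdot-y)\}$. Its total mass is $\int f$, so $|K|\ge c_0:=C^{-1}\int f$.

Consider the open set $O=\mathrm{int}\,K+[0,\infty)\nu$. By \eqref{mono}, $O\cap Q\subset K$, so $T_{\bar v}=y$ there. Since $\sigma_{\bar v}$ has no boundary part, \eqref{parts} gives $(x-y)\cdot n(x)=0$ for a.e. $x\in O\cap\partial Q$. For such $x$ the vector $n(x)$ is also an outer normal at $y$. Thus $n(x)=\nu$, and $x$ lies in the face of $Q$ with normal $\nu$. The projection of $O\cap\partial Q$ on $\nu^\perp$ contains that of $\mathrm{int}\,K$, so this face has area at least $c_0/\diam Q$.

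Only finitely many faces can be that large. They contain all the points with a unique normal, which are dense in $\partial Q$. Hence they cover $\partial Q$.
\end{proof}

\subsection{The case of a nonconstant density}

The two remaining steps use the same local construction.

\begin{lemma}\label{well}
Take any point of $Q$ as the origin. There is $r>0$ with the following property. Let $z\in\Omega\cap B_r$ and let $S$ be symmetric positive definite with $\tr S<R(z,0)$. Then there is a $c$-concave subsolution $v=h-\psi$ such that
\begin{align}
\psi(x)&\le\tfrac12S(x-z)\cdot(x-z)&&\mbox{for $x$ near }z,\label{up}\\
\psi(x)&\ge q\cdot(x-z)-\tfrac12S^{-1}q\cdot q&&\mbox{for all $x\in Q$ and all small }q\in Q.\label{low}
\end{align}
In particular $\psi\ge0$ and $\psi(z)=0$.
\end{lemma}

\begin{proof}
The subsolution $U=U_{0,1}$ of Lemma \ref{radial} satisfies $U\le h$, with equality on some ball $B_r$. By \eqref{parts}, the function $u_z=h-\frac12S(x-z)\cdot(x-z)$ satisfies $\sigma_{u_z}\ge0$ in a small ball $D\Subset\Omega\cap B_r$ centered at $z$. For small $\tau>0$ we have $u_z<U-\tau$ near $\partial D$. Let $u=\max(u_z,U-\tau)$ in $D$ and $u=U-\tau$ elsewhere. By Lemma \ref{basic}(a) and a partition of unity, $u$ is a subsolution, and by Lemma \ref{hull} so is $v=\widehat u$. Inequality \eqref{up} follows from $v\ge u$. If $|q|\le\tau/\diam Q$, then on $Q$
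$$h-u\ge\min\big\{\tau,\tfrac12S(x-z)\cdot(x-z)\big\}\ge q\cdot(x-z)-\tfrac12S^{-1}q\cdot q.$$
For $q\in Q$ this bounds $u$ above by $h(\cdot-q)$ plus a constant, which is a $c$-concave function. The same bound then holds for $\widehat u$.
\end{proof}

\begin{lemma}\label{const}
The density $f$ is constant.
\end{lemma}

\begin{proof}
Take the origin in the relative interior of a facet with normal $n$, and write $x'$ for the component of $x$ orthogonal to $n$. Let $z=-\eps n$ with $\eps$ small, and let $0<(d-1)\beta<R(z,0)$. Apply Lemma \ref{well} with $S=\beta\,\Id$ on $n^\perp$ and a small eigenvalue in the direction $n$. By \eqref{mono}, $\psi$ vanishes on the segment $[z,0]$. By \eqref{low} with $q=\beta x'$, we have $\psi\ge\beta|x'|^2/2$ near this segment.

Let $m$ be an interior point of the segment. The inequality $\sigma_v\ge0$ gives $\dive(f\nabla\psi)\le fR(\cdot,0)$ weakly in $\Omega$. If $(d-1)\beta>R(m,0)$, then near $m$ the function $\psi-\beta|x'|^2/2$ is a strict weak supersolution for the operator $\dive(f\nabla\,\cdot)$, and it has a minimum at $m$. This contradicts the strong maximum principle \cite[Theorem 8.19]{GT}. Since $\beta$ was arbitrary, $R(z,0)\le R(m,0)$. Letting $m\to0$ we get
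$$d+1-\eps\,\partial_n\log f(z)\le d+1,$$
and letting $\eps\to0$ we get $\partial_nf(0)\ge0$.

By continuity, the convex function $g=f^{-1/(d+1)}$ satisfies $\partial_{n_i}g\le0$ on each facet $F_i$. At a point $x$ where $g$ is maximal, $\nabla g(x)$ is a nonnegative combination of the normals to the facets through $x$. Hence $|\nabla g(x)|^2\le0$. By convexity $x$ is also a minimum point, so $g$ is constant.
\end{proof}

\subsection{The case of an obtuse angle}

\begin{lemma}\label{obt}
The polytope $Q$ is non-obtuse.
\end{lemma}

\begin{proof}
Suppose that two distinct facets $F_1,F_2$ meet and that $n_1\cdot n_2>0$. Take the origin in $F_1\cap F_2$. Choose a point $x_1\in B_r$ in the relative interior of $F_2$, and put $z=x_1-tn_1$, which lies in $\Omega\cap B_r$ for small $t>0$. Since $R=d+1$, Lemma \ref{well} applies with $S=\Id$.

Let $q\in F_1\setminus F_2$ be small. By \eqref{up}, equality holds in \eqref{low} at $x=z+q$. In other words, $v-h(\cdot-q)$ attains its maximum at $z+q$. As $n_1\in N_Q(q)$, \eqref{mono} shows that the maximum is also attained where the ray $z+q+[0,\infty)n_1$ leaves $Q$. For small $q$ this point is close to $x_1$ and lies in $F_2$. Since $q\notin F_2$, this contradicts Lemma \ref{hopf}.

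Thus $n_i\cdot n_j\le0$ whenever two distinct facets meet. Within its hyperplane, $F_i$ is defined by the inequalities of the facets that meet it. So the orthogonal projection $x+tn_i$, $t\ge0$, of any $x\in Q$ on this hyperplane lies in $F_i$. If $x$ is in the relative interior of another facet $F_j$, then $t>0$, and $x+tn_i\in Q$ gives $n_i\cdot n_j\le0$.
\end{proof}

Lemmas \ref{poly}, \ref{const} and \ref{obt} complete the proof of Theorem \ref{main}.

\section{Final remarks and open problems}\label{last}

Theorem \ref{main} concerns all caps at once. For particular caps the relaxation is exact whatever the data, as the constant ones show. The proof of Lemma \ref{poly} shows that one regulated shop gives a counterexample when the cost is quadratic and $Q$ is not a polytope. In the other cases our argument gives no bound on the number of shops, and it would be interesting to know the least one.

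For the quadratic cost, $c$-concavity has two parts: $w=|x|^2/2-v$ is convex, and $\nabla w$ takes its values in $Q$. Problem \eqref{RP} drops both. The second part expresses that customers shop in the region where they live, and it enters Section \ref{bdry} through \eqref{mono}. We have not determined the regions on which convexity alone can be dropped.

Finally, Proposition \ref{prop} and Theorem \ref{back} do not decide in every case whether expenditure is monotone in the cap. The simplest case that they leave open is a uniform population on a disc with the quadratic cost.

\begin{thebibliography}{99}

\bibitem{ALL} O. Alvarez, J.-M. Lasry, P.-L. Lions, {\it Convex viscosity solutions and state constraints}, J. Math. Pures Appl. {\bf 76} (1997), 265--288.

\bibitem{ACH} B. Andrews, J. Clutterbuck, D. Hauer, {\it Non-concavity of Robin eigenfunctions}, arXiv:1711.02779.

\bibitem{BC} G. Buttazzo, G. Carlier, {\it Optimal spatial pricing strategies with transportation costs}, Contemp. Math. {\bf 514} (2010), 105--121; arXiv:1312.6500.

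\bibitem{C} H. S. M. Coxeter, {\it Discrete groups generated by reflections}, Ann. of Math. {\bf 35} (1934), 588--621.

\bibitem{EL} N. Edelen, C. Li, {\it Sharp Neumann eigenvalue estimates and $C^2$ elliptic regularity in non-obtuse polyhedral domains}, arXiv:2608.17194.

\bibitem{FKM} A. Figalli, Y.-H. Kim, R. J. McCann, {\it When is multidimensional screening a convex program?}, J. Econom. Theory {\bf 146} (2011), 454--478.

\bibitem{GT} D. Gilbarg, N. S. Trudinger, {\it Elliptic partial differential equations of second order}, second edition, Springer, 1983.

\bibitem{J} B. Jullien, {\it Participation constraints in adverse selection models}, J. Econom. Theory {\bf 93} (2000), 1--47.

\bibitem{L} G. Loeper, {\it On the regularity of solutions of optimal transportation problems}, Acta Math. {\bf 202} (2009), 241--283.

\bibitem{MTW} X.-N. Ma, N. S. Trudinger, X.-J. Wang, {\it Regularity of potential functions of the optimal transportation problem}, Arch. Ration. Mech. Anal. {\bf 177} (2005), 151--183.

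\bibitem{MRZ} R. J. McCann, C. Rankin, K. S. Zhang, {\it The monopolist's free boundary problem in the plane}, arXiv:2412.15505, version of October 2026.

\bibitem{MRZ2} R. J. McCann, C. Rankin, K. S. Zhang, {\it $C^{1,1}$ regularity for principal-agent problems}, Adv. Math. {\bf 478} (2025), 110396.

\bibitem{RC} J.-C. Rochet, P. Chon\'e, {\it Ironing, sweeping, and multidimensional screening}, Econometrica {\bf 66} (1998), 783--826.

\end{thebibliography}

\end{document}
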